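# OPTIMIZER SELECTION FROM ONE-SIDED HESSIAN DRIFT: TIGHT FIRST- AND SECOND-ORDER COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fast rates of nonconvex optimization, $\epsilon^{-7/4}$ with gradients and $\epsilon^{-3/2}$ with Hessians, are proved for Lipschitz Hessians. Measurements on neural networks suggest that positive and negative curvature drift at very different rates, $L^+$ and $L^-$. We determine the deterministic oracle complexity of finding stationary points as a function of both rates, up to logarithms. Either half of the Lipschitz assumption suffices for the $\epsilon^{-7/4}$ rate. The convex half suffices for the $\epsilon^{-3/2}$ rate, whereas under the concave half alone Hessians give no speedup. Between these extremes, the effective Lipschitz constant of second-order optimization is $(L^+)^{4/7}\min\{L^+,L^-\}^{3/7}$. The upper bounds rest on a new dimension-free secant inequality, proved by a maximum principle.

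## 1 INTRODUCTION

Whether Hessians repay their cost is one of the first decisions in training a model. Classical theory answers through the Lipschitz constant of the Hessian. Anonymous (2026) argue that one number is too coarse. They measure drift separately in the convex and concave eigenspaces of neural network losses and find the former far smaller. On experimental grounds, they propose that small convex drift is what makes second-order methods worthwhile.

Guarantees based on a Lipschitz Hessian cannot test this proposal, because they depend on the larger drift and are vacuous when it is unbounded. We determine the complexity as a function of both drifts. Let $\ell$ bound the Hessian, let $\Delta$ bound the initial gap, and put $L=\min\{L^+,L^-\}$. The optimal numbers of first- and second-order queries are

$$
\mathsf Q_1=\tilde\Theta\Big(\frac{\Delta\,\ell^{1/2}L^{1/4}}{\epsilon^{7/4}}\Big),\qquad
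\mathsf Q_2=\tilde\Theta\Big(\min\Big\{\mathsf Q_1,\ \frac{\Delta\,(L^+)^{2/7}L^{3/14}}{\epsilon^{3/2}}\Big\}\Big).
$$

**Our contributions**

1. We prove a secant inequality that replaces Taylor's theorem when only one sign of curvature is stable (Theorem 3.1).
2. With no bound on concave drift, we show that clipped Newton attains $\epsilon^{-3/2}$ and restarted Nesterov momentum attains $\epsilon^{-7/4}$ (Theorems 3.2 and 3.3).
3. With no bound on convex drift, we attain $\epsilon^{-7/4}$. When $L^-\ll L^+<\infty$, we improve on cubic regularization by a factor $(L^+/L^-)^{3/14}$ (Theorem 3.4).
4. We prove matching lower bounds for every pair $(L^+,L^-)$ and derive a selection rule (Section 4).

Appendix A contains the proofs, and Appendix B discusses limitations.

## 2 BACKGROUND AND NOTATION

**Notation 1.** Norms are Euclidean or spectral, and balls are closed. A symmetric matrix is split as $A=A_+-A_-$ into its positive and negative parts. We write $\|v\|_M^2=\langle v,Mv\rangle$ and $H=\nabla^2f$.

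**Assumption 1.** *The loss $f:\mathbb R^n\to\mathbb R$ is $C^2$, with $\|H\|\le\ell$ and $f(0)-\inf f\le\Delta$.*

**Assumption 2 (One-sided drift).** *There are $L^+,L^-\in(0,\infty]$, not both infinite, such that for all $x,y$,*

$$
-H(x)_--L^-\|x-y\|I\ \preceq\ H(y)\ \preceq\ H(x)_++L^+\|x-y\|I. \tag{1}
$$

We call $L^+$ the *convex drift* and $L^-$ the *concave drift*.

**Remark 1.** An $L_H$-Lipschitz Hessian satisfies (1) with $L^+=L^-=L_H$. The upper inequality also holds whenever $H_+$ is $L^+$-Lipschitz, and the lower one whenever $H_-$ is $L^-$-Lipschitz. In the terms of Anonymous (2026), if the positive eigenvalues drift at rate at most $\bar L$ and the eigenbasis rotates at rate at most $L_R$, one may take $L^+=\bar L+2\ell L_R$.

The two drifts can be arbitrarily far apart. For an integer $k\ge1$, let $\psi$ be $2\pi$-periodic with $\psi''(t)=\sin^2t$ on $[0,\pi]$ and $\psi''(t)=-\sin^2kt$ on $[\pi,2\pi]$. Then $\sum_i\psi(x_i)$ has $\ell=L^+=1$ but $L_H=k$.

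**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. A $k$-order query returns $f$ and its first $k$ derivatives at a point. We denote by $\mathsf Q_k$ the least number of such queries within which a deterministic algorithm, knowing the parameters, queries an $\epsilon$-stationary point of every $f$ satisfying Assumptions 1 and 2, in every dimension.

**Notation 2.** Put

$$
L=\min\{L^+,L^-\},\qquad N=\Delta\sqrt L\,\epsilon^{-3/2},\qquad \kappa=\ell/\sqrt{L\epsilon}.
$$

We assume that $N$ and $\kappa$ exceed a large absolute constant, as they do for small $\epsilon$. Tildes hide fixed powers of $\log\kappa$.

**Notation 3.** Let $\Lambda=\lceil C_0\log(2\kappa)\rceil$, where $C_0$ is a sufficiently large absolute constant. In particular $\Lambda^{10}\kappa\le e^{\Lambda/400}$. Constants in $O(\cdot)$ are absolute and independent of $C_0$. Set

$$
R=\Lambda^{-2}\sqrt{\epsilon/L},\qquad \delta=\Lambda LR,\qquad \omega=\delta R^2/\Lambda^5,
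$$

so that $\delta R=\epsilon/\Lambda^3$, $\ell/\delta=\Lambda\kappa$ and $\Delta/\omega=\Lambda^{10}N$.

### 2.1 RELATED WORK

**Second-order bounds.** Cubic regularization needs $O(\Delta\sqrt{L_H}\epsilon^{-3/2})$ queries (Nesterov & Polyak, 2006), which is optimal (Carmon et al., 2020). The exponent $2/7$ comes from convex optimization (Monteiro & Svaiter, 2013; Arjevani et al., 2019). Our convex subroutine uses the momentum damping of Carmon et al. (2022). Chen et al. (2026) treat a related inexact-Hessian setting.

**First-order bounds.** The rate $\Delta\ell^{1/2}L_H^{1/4}\epsilon^{-7/4}$ is attained up to a logarithm by Carmon et al. (2017), and without it by Li & Lin (2023). Zhou (2026) proved it optimal, and Zhang et al. (2026) extended that lower bound to randomized algorithms. Our first-order lower bound follows from these works. The new first-order statement is that the smaller drift can replace $L_H$ in the upper bound.

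**Combining gradients and Hessians.** Doikov et al. (2024) precondition only the top eigenspaces, and Adil et al. (2025) trade Hessian queries against gradient queries. Both assume that the whole Hessian is Lipschitz. The eigenspace-wise descent bounds of Anonymous (2026) likewise require finite drift in every eigenspace.

## 3 ALGORITHMS FOR ONE-SIDED DRIFT

### 3.1 FIDELITY OF THE CLIPPED QUADRATIC PROXY

Let $\phi=f$ when we use $L=L^+$, and $\phi=-f$ when we use $L=L^-$. In both cases $\phi$ has convex drift $L$. Fix $x_0$, let $Q$ be the ball of radius $R$ about it, and put

$$
M=(\nabla^2\phi(x_0))_++2LR\,I.
$$

Let $\Pi_\lambda$ project onto the eigenvectors of $M$ with eigenvalue at least $\lambda$. For $y,y'\in Q$ define

$$
s=y'-y,\qquad d_g=\nabla\phi(y')-\nabla\phi(y),\qquad q=Ms-d_g.
$$

The proxy error $q$ may be of order $\ell\|s\|$. We show that when it is large, it lies almost entirely in the flat directions of the proxy.

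**Theorem 3.1 (Secant inequality).** *We have $\langle q,s\rangle\ge0$, and for every $\lambda\ge\delta$,*

$$
\|\Pi_\lambda q\|\le\sqrt{\delta\langle q,s\rangle}+\Big(\sqrt{\delta/\lambda}+\frac{4\|s\|}{R}\Big)\|q\|. \tag{2}
$$

Integrating along the segment does not prove this. At each point the error lies in a cone around the flat directions, but that cone is not convex, so the flat components may cancel. The proof uses the function on a whole ball.

**Corollary 3.1.1.** *If $\|s\|\le R/\Lambda$ and $\Pi=\Pi_{\Lambda^2\delta}$, then*

$$
\|q\|\le2\|d_g\|+3\Lambda^2\delta\|s\|,\qquad
\|Ms-\Pi d_g\|\le\tfrac{12}{\Lambda}\|d_g\|+2\Lambda^2\delta\|s\|. \tag{3}
$$

### 3.2 EXPLOITING SMALL CONVEX DRIFT

Two familiar methods suffice in this regime.

**Algorithm 1 (Clipped Newton).** Repeat $x_{k+1}=x_k+s_k$, where $M_k=H(x_k)_++2LR\,I$ and

$$
s_k=\arg\min_{\|s\|\le R/16}\ \langle\nabla f(x_k),s\rangle+\tfrac12\|s\|_{M_k}^2.
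$$

**Theorem 3.2 (Newton under convex drift).** *If $L=L^+$, Algorithm 1 finds an $\epsilon$-stationary point in $\tilde O(N)$ iterations. If $H_+$ is $L$-Lipschitz, one may instead take $\Lambda=200$. Then $O(1+\Delta\sqrt L\epsilon^{-3/2})$ iterations suffice, with no bound on $\|H\|$.*

An *epoch* started at $x_0$ *succeeds* if it finds an $\epsilon$-stationary point or a point with $f\le f(x_0)-\omega$. The next epoch starts from the latter point. Hence $1+\Lambda^{10}N$ successful epochs solve the problem.

**Algorithm 2 (Momentum epoch).** Put $\eta=\Lambda^{-10}/\ell$, $\gamma=\Lambda\sqrt{\eta\delta}$, $K=\lceil\Lambda/\gamma\rceil$, $U=\gamma R/\Lambda^3$ and $u_{-1}=0$. For $k=0,\dots,K$, set

$$
u_k=\frac{u_{k-1}-\eta\nabla f(x_k)}{1+\gamma},\qquad x_{k+1}=x_k+u_k-\eta\nabla f(x_k),
$$

and return $x_{k+1}$ as soon as $\|u_k\|>U$. If this never happens, return the point among $x_0,\dots,x_K$ with the smallest gradient.

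This is Nesterov's method with momentum coefficient $1/(1+\gamma)$.

**Theorem 3.3 (Momentum under convex drift).** *If $L=L^+$, every epoch of Algorithm 2 succeeds. Hence $\mathsf Q_1=\tilde O(N\sqrt\kappa)$.*

### 3.3 EXPLOITING SMALL CONCAVE DRIFT

Without a bound on $L^+$, a direction of negative curvature can turn steeply convex after a very short step. The usual step along that direction then makes too little progress. We instead launch two proximal trajectories from opposite sides of $x_0$. Inequality (2) forces them apart until one of them has descended.

**Theorem 3.4 (Acceleration under concave drift).** *If $L=L^-$, then*

$$
\mathsf Q_1=\tilde O(N\sqrt\kappa),\qquad \mathsf Q_2=\tilde O\big(N\min\{\sqrt\kappa,(L^+/L^-)^{2/7}\}\big).
$$

## 4 OPTIMIZER SELECTION

**Theorem 4.1 (Minimax complexity).** *For all $L^+$ and $L^-$,*

$$
\mathsf Q_1=\tilde\Theta(N\sqrt\kappa),\qquad \mathsf Q_2=\tilde\Theta\big(N\min\{\sqrt\kappa,(L^+/L)^{2/7}\}\big).
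$$

*The lower bounds have no logarithmic loss. The second holds even if queries return derivatives of every order.*

Dividing the two expressions gives the worst-case value of second-order information.

**Corollary 4.1.1 (Selection rule).**

$$
\frac{\mathsf Q_1}{\mathsf Q_2}=\tilde\Theta\left(\max\left\{1,\ \frac{\sqrt\ell}{(L^+\epsilon)^{1/4}}\min\Big\{1,\frac{L^-}{L^+}\Big\}^{1/28}\right\}\right).
$$

When choosing between the two kinds of optimizer, this ratio should be compared with the relative cost of their queries. It decreases in $L^+$, which confirms the proposal of Anonymous (2026) in the minimax sense. Up to logarithms, Hessians are useless exactly when $L^+\gtrsim\ell^{7/4}L^{1/8}\epsilon^{-7/8}$.

The ratio is *nondecreasing* in $L^-$. Fast concave drift is therefore no reason to abandon second-order information. A threshold on unsigned drift, like the one in their AMOS selector, merges two quantities that act in opposite directions.

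## 5 CONCLUSION

Hessian Lipschitz continuity consists of two assumptions with different roles. The smaller drift determines how many local problems must be solved. The convex drift determines how much Hessians help with each of them.

## REFERENCES

D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

Anonymous. Optimizer selection based on function-proxy fidelity. Submitted to ICLR 2027, 2026.

Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 178, 2019.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017. arXiv:1705.02766.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

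Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. *NeurIPS*, 2022.

L. Chen, C. Liu, L. Luo, J. C. S. Lui, and J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.

N. Doikov, S. U. Stich, and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. *ICML*, 2024.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 24, 2023.

R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23, 2013.

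Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108, 2006.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

## A PROOFS

### A.1 PRELIMINARY LEMMAS

**Lemma A.1 (Mean value inequality).** *Let $h\in C^2(\mathbb R^n)$ be convex on a convex set containing $y'$ and the ball of radius $R$ about $y$. Let $q=\nabla h(y')-\nabla h(y)$ and $D>\langle q,y'-y\rangle$. Then some $z$ in that ball satisfies*

$$
qq^\top\preceq8D\,\nabla^2h(z)+16D^2R^{-2}I.
$$

*Proof.* By convexity, $D>0$. Subtract an affine function so that $h(y)=0$ and $\nabla h(y)=0$. Put $t(z)=\langle q,z-y\rangle$. The tangent planes at $y$ and $y'$ give $h\ge\max\{0,t-D\}$. Minimize

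$$
\Gamma(z)=h(z)+\frac{D\|z-y\|^2}{R^2}-\frac{(t(z)+2D)^2}{16D}
$$

over $\{\|z-y\|\le R,\ |t(z)|\le2D\}$. The subtracted term is at most $D$ there, and it vanishes at $t=-2D$. Hence $\Gamma\ge0$ wherever a constraint is active, whereas $\Gamma(y)=-D/4$. So the minimizer is interior, and $\nabla^2\Gamma\succeq0$ at that point is the claim. □

**Lemma A.2.** *Let $A,B$ be symmetric with $B\preceq A_++dI$ and $A\preceq B_++dI$, where $d>0$. Let $P$ project onto the positive eigenspace of $B$.*

*(i) $\|(I-P)A_+^{1/2}\|^2\le2d$.*

*(ii) If $u$ lies in the spectral subspace of $A$ for $[\lambda,2\lambda]$, with $\lambda\ge d$, then*

$$
\langle Pu,(A_++dI-B)Pu\rangle\le12d\|u\|^2.
$$

*Proof.* Scale so that $d=1$, and put $T=A_+^{1/2}PA_+^{1/2}\succeq0$. Since $PA_+P\succeq B_+-I\succeq A-2I$, we have $T^2\succeq A_+^2-2A_+$. Thus $(T+I)^2\succeq T^2+I\succeq(A_+-I)^2$. The square root is operator monotone, so $T+I\succeq A_+-I$. This is (i).

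For (ii), take $\|u\|=1$ and $v=(I-P)u$. Applying (i) twice gives $\|v\|\le\sqrt{2/\lambda}$ and then $\|A_+^{1/2}v\|\le2/\sqrt\lambda$. Therefore

$$
\langle Pu,A_+Pu\rangle\le\big(\|A_+^{1/2}u\|+2/\sqrt\lambda\big)^2\le\langle u,Au\rangle+4\sqrt2+4.
$$

Also $\langle Pu,BPu\rangle=\langle u,B_+u\rangle\ge\langle u,Au\rangle-1$. The total is at most $4\sqrt2+6<12$. □

### A.2 THEOREM 3.1: SECANT INEQUALITY

*Proof.* Put $A=\nabla^2\phi(x_0)$, $d=2LR=2\delta/\Lambda$ and $h(x)=\frac12\|x\|_M^2-\phi(x)$. Whenever $\|z-x_0\|\le2R$, Lemma A.2 applies to $A$ and $B=\nabla^2\phi(z)$. In particular $h$ is convex on that ball. Since $q=\nabla h(y')-\nabla h(y)$, we get $\langle q,s\rangle\ge0$.

Fix $D>\langle q,s\rangle$. Take $z$ from Lemma A.1, and the corresponding $B$ and $P$. Let $u$ be a unit vector in the range of $\Pi_\lambda$. It involves only eigenvalues of $A$ in $[\lambda/2,\ell]\subset[d,2^Jd]$, where $J=\lfloor\Lambda/200\rfloor$. By (i),

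$$
\|u-Pu\|\le\sqrt{4d/\lambda}\le\sqrt{\delta/\lambda}.
$$

Split $u$ into $J$ dyadic spectral bands. Part (ii), the triangle inequality for the seminorm of $\nabla^2h(z)$, and Cauchy–Schwarz give

$$
\langle Pu,\nabla^2h(z)Pu\rangle\le12Jd\le\delta/8. \tag{4}
$$

Lemma A.1 now yields $\langle q,Pu\rangle\le\sqrt{\delta D}+4D/R$. Hence

$$
\langle q,u\rangle\le\sqrt{\delta D}+4D/R+\sqrt{\delta/\lambda}\,\|q\|.
$$

Maximize over $u$ and let $D\downarrow\langle q,s\rangle\le\|q\|\|s\|$. □

If $(\nabla^2\phi)_+$ is $L$-Lipschitz, the left side of (4) equals $\langle Pu,(A_++dI-B_+)Pu\rangle\le2d$. In that case (2) holds with $\Lambda=200$ and no bound on the Hessian.

*Proof of Corollary 3.1.1.* By (2) and Young's inequality, $\|\Pi q\|\le6\|q\|/\Lambda+\Lambda\delta\|s\|$. Also $\|(I-\Pi)q\|\le\|d_g\|+\Lambda^2\delta\|s\|$. Adding these gives the first bound. The second follows from the first and the identity $Ms-\Pi d_g=(I-\Pi)Ms+\Pi q$. □

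### A.3 THEOREM 3.2: NEWTON UNDER CONVEX DRIFT

*Proof.* Let $r=R/16$. The proxy majorizes $f-f(x_k)$ on the trust region. So each step decreases $f$ by at least the proxy decrease, which is at least $\frac12\|s_k\|_{M_k}^2\ge LR\|s_k\|^2$.

Consider two consecutive steps, indexed $0$ and $1$, with $\|\nabla f(x_1)\|>\epsilon$. We claim that together they decrease $f$ by at least $LRr^2$. This is clear if $\|s_0\|=r$.

Otherwise $M_0s_0=-\nabla f(x_0)$. The pair $(x_0,x_1)$ then has $q=-\nabla f(x_1)$, so $\|q\|>\epsilon\ge16\delta r$. By (2), $\|\Pi_{16\delta}q\|\le\frac34\|q\|$. The unit vector $w$ along $(I-\Pi_{16\delta})q$ therefore satisfies $\langle q,w\rangle\ge10\delta r$.

Apply Lemma A.2 to $A=H(x_0)$ and $B=H(x_1)$, with $d=2LR\le\delta/100$. Since $B_+\preceq PA_+P+dI$,

$$
\|w\|_{M_1}^2\le(4\sqrt\delta+\sqrt{2d})^2+2d\le18\delta.
$$

Thus the feasible step $rw/2$ decreases the second proxy by at least $(5-\frac94)\delta r^2\ge LRr^2$. This proves the claim.

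The number of iterations is $O(1+\Delta/(LR^3))=O(1+\Lambda^6N)$, which gives both statements. □

### A.4 THEOREM 3.3: MOMENTUM UNDER CONVEX DRIFT

We treat the method as a linear system driven by the proxy error, in the spirit of Lessard et al. (2016). The danger is that this error resonates with the oscillations along steep directions. Inequality (2) rules this out.

*Proof.* Multiply $f$ by $\eta$, and with it $\ell,L,\epsilon,\delta,\omega$ and $M$. We may then assume

$$
\eta=1,\qquad\|M\|\le2\ell=2\Lambda^{-10},\qquad\gamma^2=\Lambda^2\delta=\Lambda^{-9}/\kappa,\qquad U^2=\Lambda\omega.
$$

Write

$$
g_k=\nabla f(x_k),\qquad v_k=x_{k+1}-x_k=u_k-g_k,\qquad a_k=u_k-u_{k-1}=-g_k-\gamma u_k.
$$

Let $t$ be the last index executed. If $t=0$, the epoch is one gradient step with step size in $[1,2]$. It decreases $f$ by at least $\|g_0\|^2/2\ge U^2/2\ge\omega$. So assume $t\ge1$.

For $k<t$ we have $\|u_k\|\le U$, hence $\|g_k\|\le3U$ and $\|v_k\|\le4U$. Smoothness then gives $\|g_t\|\le4U$, $\|u_t\|\le5U$ and $\|v_t\|\le9U$. All iterates therefore lie within $27\Lambda U/\gamma\le R/\Lambda$ of one another.

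Let $x_*$ have the smallest gradient $g_*$ among $x_0,\dots,x_t$. Put $c_k=M(x_k-x_*)+\Pi g_*$, so that $c_{k+1}-c_k=Mv_k$. By (3), for $k\le t$,

$$
\|c_k\|\le(1+24/\Lambda)\|g_k\|+b,\qquad b:=54\Lambda\gamma U=54\delta R\le\epsilon. \tag{5}
$$

**Case 1: $\|u_t\|>U$.** We use the three inequalities

$$
\begin{aligned}
f(x_{k+1})-f(x_k)&\le\langle g_k,u_k\rangle-\|g_k\|^2+\tfrac12\|v_k\|_M^2,\\
\langle g_k,u_k\rangle&\le-\tfrac12\big(\|u_k\|^2-\|u_{k-1}\|^2+\|a_k\|^2\big),\\
\tfrac12\|v_k\|_M^2&\le\langle Mv_k,u_k\rangle+\ell\|g_k\|^2.
\end{aligned}
$$

The first holds because $H\preceq M$ on $Q$. The second uses $g_k=-a_k-\gamma u_k$. The third follows by expanding $\|u_k-v_k\|_M^2=\|g_k\|_M^2$. Summation by parts and Young's inequality give

$$
\sum_{k<t}\langle Mv_k,u_k\rangle=\langle c_t,u_{t-1}\rangle-\sum_{k<t}\langle c_k,a_k\rangle
\le\frac{U^2}3+\frac34\sum_{k\le t}\|c_k\|^2+\frac12\sum_{k<t}\|a_k\|^2.
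$$

Also $\langle Mv_t,u_t\rangle\le90\ell U^2$, and (5) gives $\|c_k\|^2\le\frac54\|g_k\|^2+O(b^2)$. Sum over $k\le t$. The $a_k$ and $g_k$ terms have nonpositive coefficients, so

$$
f(x_{t+1})-f(x_0)\le-\tfrac12U^2+\tfrac13U^2+90\ell U^2+O(Kb^2).
$$

Since $Kb^2=O(\Lambda^3\gamma U^2)=O(U^2/\Lambda)$, the right side is at most $-U^2/8\le-\omega$.

**Case 2: $\|u_k\|\le U$ for all $k\le K$.** Redefine $x_k=x_0$ for $k<0$ and $x_k=x_K$ for $k>K$. For all $k\in\mathbb Z$, define $g_k$, $c_k$ and $v_k=x_{k+1}-x_k$ from these points, and put

$$
u_k=v_k+g_k,\qquad p_k=c_k-g_k.
$$

Each difference $p_k-p_j$ is the proxy error of the pair $(x_j,x_k)$. Let $S$ be the shift $(Sy)_k=y_{k-1}$. The residual $r=(1+\gamma-S)u+g$ vanishes for $1\le k\le K-1$. All entries of $g,v,u,r$ are $O(U)$.

Choose probability weights $\pi_k\propto e^{-\gamma|k-K/2|/3}$. Write $(y,y')=\sum_k\pi_k\langle y_k,y'_k\rangle$, $|y|^2=(y,y)$ and $|y|_M^2=(y,My)$. Then $S^{\pm1}$ has norm at most $e^{\gamma/6}$. For $|\tau|\le1/\gamma$,

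$$
(S^\tau y,y')=(y,S^{-\tau}y')+O(\gamma|\tau|\,|y|\,|y'|). \tag{6}
$$

Put $G=|g|+b$. We have

$$
|p|=O(G),\qquad\gamma U=O(G/\Lambda),\qquad|r|=O(Ue^{-\Lambda/12})=O(\gamma G/\Lambda).
$$

Consequently $|(1-S)u+g|=O(G/\Lambda)$ and $|(1-S)v|=O(G)$.

**Step 1: large gradients require motion in steep directions.** The inequality $\langle q,s\rangle\ge0$ for consecutive iterates gives

$$
|v|_M^2\ge((S^{-1}-1)g,u)+((1-S^{-1})g,g).
$$

By (6), the first term is $(g,(S-1)u)+O(\gamma UG)=|g|^2+O(G^2/\Lambda)$. The second is at least $-\gamma|g|^2$. Since $|v|_M^2\le2|u|_M^2+4\ell|g|^2$,

$$
|g|^2\le2|u|_M^2+O(G^2/\Lambda). \tag{7}
$$

**Step 2: the error varies little in steep directions.** Let $D_\tau=1-S^\tau$, with $1\le\tau\le1/\gamma$. The entries of $D_\tau x$ have norm at most $4\tau U$, and

$$
(1-S^{-\tau})D_\tau x=-\sum_{i,j=1}^{\tau}S^{i-j}(1-S)v.
$$

So (6) gives $(D_\tau p,D_\tau x)=O(\tau^2G^2)$. Apply (2) entrywise and use $U/R\le\sqrt\delta$. For $\lambda\ge\gamma^2$ and $\tau\le\lambda^{-1/2}$, we obtain

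$$
|\Pi_\lambda D_\tau p|=O\big(\sqrt{\delta/\lambda}\,G\big). \tag{8}
$$

**Step 3: there is no resonance.** Substitute $v=u-g$ and $g=r-(1+\gamma-S)u$ into $(1-S)p=MSv-(1-S)g$. This gives

$$
\mathcal Pu=(1-S)p+(1-S+MS)r, \tag{9}
$$

where $\mathcal P=(1+\gamma)-(2+\gamma)(I-M)S+(I-M)S^2$.

On an eigenspace of $M$ with eigenvalue $\mu\ge\gamma^2$, we have $\mathcal P=(1+\gamma)(1-zS)(1-\bar zS)$, with

$$
|z|^2=\frac{1-\mu}{1+\gamma},\qquad|1-z|^2=\mu,\qquad(\operatorname{Im}z)^2\ge|z|^2(\mu-\gamma^2/4)\ge\mu/4.
$$

Up to the factor $(1+\gamma)^{-1}$, the coefficients of $S^j$ in $\mathcal P^{-1}$ and $(1-S)\mathcal P^{-1}$ are

$$
\frac{\operatorname{Im}(z^{j+1})}{\operatorname{Im}z}\qquad\text{and}\qquad\frac{\operatorname{Im}(z^j(z-1))}{\operatorname{Im}z}.
$$

Since $|z|\le e^{-\gamma/3}$, both series converge in operator norm. Their norms are $O(1/(\gamma\sqrt\mu))$ and $O(1/\gamma)$, respectively.

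Let $u^\lambda$ be the component of $u$ in a spectral band $[\lambda,2\lambda)$ of $M$, where $\gamma^2\le\lambda\le2\ell$. With $\tau=\lfloor\lambda^{-1/2}\rfloor$, write

$$
(1-S)p=(1-S)\frac1\tau\sum_{i=1}^{\tau-1}D_ip+\frac1\tau D_\tau p.
$$

By (8), (9) and the two operator bounds,

$$
|u^\lambda|_M=O\big((\sqrt\delta\,G+|r|)/\gamma\big)=O(G/\Lambda).
$$

At most $\Lambda$ dyadic bands cover $[\gamma^2,2\ell]$. The eigenvalues below $\gamma^2$ contribute $O(\gamma^2U^2)$ to $|u|_M^2$. Hence $|u|_M^2=O(G^2/\Lambda)$.

Now (7) reads $|g|^2=O((|g|+b)^2/\Lambda)$, which forces $|g|\le b\le\epsilon$. So some iterate is $\epsilon$-stationary. Finally, $K=\tilde O(\sqrt\kappa)$. □

### A.5 THEOREM 3.4: ACCELERATION UNDER CONCAVE DRIFT

Here $\phi=-f$, so $H\succeq-M$ on $Q$. Put $\mu_0=\Lambda^3\delta$ and $\zeta=\sqrt{\delta\omega}$. The epoch stops successfully as soon as it queries a point with $f\le f(x_0)-\omega$. We assume throughout that this has not happened.

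A *proximal call* concerns the function $F(y)=f(y)+\frac\mu2\|y-c\|^2$ and a starting point $z\in\{c,x_0\}$, where

$$
\mu_0\le\mu\le\Lambda^3\ell,\qquad\|c-x_0\|\le R/2,\qquad F(z)\le f(x_0)+\omega.
$$

Every queried $y$ with $F(y)\le F(z)$ then satisfies

$$
F(z)-F(y)\le2\omega,\qquad\|y-c\|\le2\sqrt{\omega/\mu}\le2R/\Lambda^4. \tag{10}
$$

**Lemma A.3.** *A proximal call can be implemented so that it returns either*

- *(P) a queried point $y$ with $F(y)\le F(z)$ and $\|\nabla F(y)\|\le\zeta$, or*
- *(C) a unit vector $w$ with $\|w\|_M^2\ge\mu/2$.*

*It costs $O(\Lambda\sqrt\kappa)$ first-order queries. Alternatively, it costs $O(\Lambda m\log(2m))$ second-order queries, where $m=(L^+/L^-)^{2/7}$.*

*Proof.* Put $\sigma=\mu/2$ and $\ell'=\ell+\mu$.

**With gradients.** Run accelerated gradient descent from $y_0=y'_0=z$:

$$
y_{j+1}=y'_j-\frac{\nabla F(y'_j)}{\ell'},\qquad y'_{j+1}=y_{j+1}+\frac{\sqrt{\ell'}-\sqrt\sigma}{\sqrt{\ell'}+\sqrt\sigma}(y_{j+1}-y_j).
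$$

Carmon et al. (2017, Proposition 1) prove the following for every $\ell'$-smooth $F$ and every point $\hat y$. Suppose that

$$
F(u)\ge F(y'_j)+\langle\nabla F(y'_j),u-y'_j\rangle+\tfrac\sigma2\|u-y'_j\|^2 \tag{11}
$$

for all $j<t$ and $u\in\{y_j,\hat y\}$. Then

$$
F(y_t)-F(\hat y)\le\big(1-\sqrt{\sigma/\ell'}\big)^t\big(F(z)-F(\hat y)+\tfrac\sigma2\|\hat y-z\|^2\big).
$$

Stop at the first $t$ with $F(y_t)>F(z)$, and take $\hat y=z$. Then (11) fails for some pair. If no such $t$ occurs up to $t=\lceil\Lambda\sqrt{\ell'/\sigma}\rceil$, take $\hat y=y_t-\nabla F(y_t)/\ell'$. Then either (11) fails, or (10) gives $\|\nabla F(y_t)\|^2\le12\ell'e^{-\Lambda}\omega\le\zeta^2$, which is (P).

By (10), a pair violating (11) lies in $Q$. Since $\nabla^2F\succeq\mu I-M$ there, its normalized difference satisfies (C).

**With Hessians.** Compute $M$. If $\|M\|\ge\sigma$, a top eigenvector satisfies (C). Otherwise $H\succeq-\sigma I$ on $Q$. So $F$ is $\sigma$-strongly convex on $Q$, and $H_+\preceq H+\sigma I$ there. By (1), for $y,y'\in Q$,

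$$
\|\nabla^2F(y)-\nabla^2F(y')\|\le\sigma+L^+\|y-y'\|. \tag{12}
$$

Let $y^*$ minimize $F$ on $Q$, with value $F^*$, and put $\lambda=\mu m^2$. A *round* from $y_0\in Q$ sets $A=0$ and $y=v=y_0$. It repeats the following while $A<8m^2$.

1. Let $t\ge1$ solve $t^2=A+t$, and put $x=(Ay+tv)/t^2$.
2. Let $s$ minimize $\langle\nabla F(x),s\rangle+\frac12\langle s,\nabla^2F(x)s\rangle+\frac\lambda2\|s\|^2+\frac{L^+}3\|s\|^3$ subject to $x+s\in Q$.
3. Put $\theta=\lambda/(\lambda+L^+\|s\|)$ and $g=\nabla F(x+s)-\nabla F(x)-\nabla^2F(x)s-\lambda s/\theta$.
4. Replace $(A,y,v)$ by

$$
\Big(A+\theta t,\ \ \frac{(1-\theta)Ay+\theta t^2(x+s)}{A+\theta t},\ \ \operatorname{Proj}_Q(v-\theta tg/\lambda)\Big).
$$

By optimality of $s$, the vector $g$ is a subgradient of $F|_Q$ at $x+s$. Therefore

$$
t^2(F(x+s)-F^*)\le A(F(y)-F^*)+t^2\langle g,s\rangle+t\langle g,v-y^*\rangle.
$$

By (12), $\|\theta g+\lambda s\|\le\lambda\|s\|/2$. Using convexity for the new $y$, the potential $A(F(y)-F^*)+\frac\lambda2\|v-y^*\|^2$ changes by at most

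$$
\frac{t^2}{2\lambda}\big(\|\theta g+\lambda s\|^2-\lambda^2\|s\|^2\big)\le-\frac38\lambda t^2\|s\|^2.
$$

Thus $\sum t^2\|s\|^2\le6R^2$, and the round ends with

$$
F(y)-F^*\le\tfrac\sigma8\|y_0-y^*\|^2\le\tfrac14(F(y_0)-F^*).
$$

Suppose that $k$ iterations have $t\in[a,2a)$. Each raises $A$ by at least $\theta a$ and leaves $A\le4a^2$, so their values of $\theta$ sum to at most $4a$. At least half of them have $\|s\|\le4R/(a\sqrt k)$. Hence

$$
k\le8a+\frac{32L^+R}{\lambda\sqrt k}.
$$

Since $a=O(m)$ and $L^+R/\lambda\le m^{3/2}$, we get $k=O(m)$. Summing over dyadic $a$, a round has $O(m\log(2m))$ iterations.

Run $\Lambda$ rounds from $z$, and query the result $y$. Then $F(y)\le F(z)$, and (10) gives $F(y)-F^*\le4^{1-\Lambda}\omega<\zeta^2/(2\ell')$. If $\|\nabla F(y)\|>\zeta$, a gradient step of length $\zeta/\ell'$ would stay in $Q$ and gain more than this. So (P) holds. □

*Proof of Theorem 3.4.* Make one call with $\mu=\mu_0$ and $c=z=x_0$. Outcome (P) gives $\|\nabla f(y)\|\le\zeta+2\sqrt{\mu_0\omega}\le\epsilon$, and the epoch succeeds. Otherwise we hold a unit vector $w$ with $\|w\|_M^2\ge\nu$, where $\nu=\mu_0/2$.

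**The escape procedure.** For each $\lambda\in\{\nu/2,\nu,2\nu,\dots\}$ with $\lambda\le2\ell$, put

$$
\mu=8\lambda,\qquad\rho=\sqrt{\omega/\mu},\qquad y_0^\pm=x_0\pm\rho w.
$$

For $j=1,\dots,\Lambda$, obtain $y_j^\pm$ from a call with center $y_{j-1}^\pm$. Start the call at $x_0$ if $j=1$, and at its center otherwise. If any call returns (C), restart the procedure with the new vector and with $\nu$ doubled.

Since $\nu\le\|M\|\le2\ell$, there are at most $\Lambda$ restarts and $O(\Lambda^3)$ calls. It remains to show that a pass cannot finish with outcome (P) in every call.

**The trajectories stay close.** Telescoping (P) gives $\frac\mu2\sum_j\|y_j^\pm-y_{j-1}^\pm\|^2\le\frac32\omega$. Note that $\zeta=\sqrt{\delta\mu}\,\rho$. For $j\ge1$ we obtain

$$
\|y_j^\pm-x_0\|\le2\sqrt\Lambda\,\rho,\qquad\|\nabla f(y_j^\pm)\|\le2\mu\rho.
$$

In particular all calls are admissible. Let $s_j=y_j^+-y_j^-$, so that $\|s_j\|\le4\sqrt\Lambda\rho$, and let $q_j$ be the proxy error of this pair. By (3), $\|q_j\|=O(\mu\rho)$. Since $\rho/R=\Lambda^{-5/2}\sqrt{\delta/\mu}$, inequality (2) gives $\|\Pi_\lambda q_j\|=O(\Lambda^{1/4}\zeta)$. The stationarity conditions in (P) give

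$$
\|(\mu I-M)s_j-\mu s_{j-1}+q_j\|\le2\zeta. \tag{13}
$$

**For some $\lambda$ they must separate.** A superscript $\lambda$ denotes the component in the band $[\lambda,2\lambda)$ of $M$. Eigenvalues below $\nu/2$ contribute at most $\nu/2$ to $\|w\|_M^2$. So one of the at most $\Lambda$ bands tried has $2\lambda\|w^\lambda\|^2\ge\nu/(2\Lambda)$. As $\nu\ge\Lambda^3\delta/2$, this band satisfies $\|s_0^\lambda\|\ge2\Lambda\zeta/\mu$.

On this band, $0\preceq\mu I-M\preceq\frac78\mu I$. Hence (13) yields

$$
\tfrac78\|s_j^\lambda\|\ge\|s_{j-1}^\lambda\|-\tfrac1{16}\|s_0^\lambda\|.
$$

By induction, $\|s_j^\lambda\|\ge\frac{15}{14}\|s_{j-1}^\lambda\|$. Taking $j=\Lambda$ gives

$$
(15/14)^\Lambda\cdot2\Lambda\sqrt{\delta/\mu}\le4\sqrt\Lambda.
$$

This is impossible, because $\mu/\delta\le16\Lambda\kappa\le e^{\Lambda/400}$.

So the epoch succeeds within $O(\Lambda^3)$ calls. For $\mathsf Q_2$, use the Hessian implementation when $m\le\sqrt\kappa$ and the gradient implementation otherwise. □

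### A.6 THEOREM 4.1: MINIMAX COMPLEXITY

The upper bounds are Theorems 3.2–3.4. The lower bound combines the block chain of Zhou (2026), gates like those of Carmon et al. (2020) and Zhang et al. (2026), and links whose curvature vanishes at zero, as in Arjevani et al. (2019). Such links have large third derivatives. The new requirement is that they never interact with negative curvature.

**Construction.** Fix integers $m,T\ge1$. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $c_0=e^{-9}/3$. Choose a small absolute constant $\alpha>0$, put $h=\alpha c_0/8$, and then choose an absolute constant $\xi>0$ much smaller than $h$. Define

$$
\chi(t)=1-\Psi(t/h),\qquad\varphi(t)=\frac3{c_0}\int_0^t\Psi(u/h-2)\,du,
$$

$$
\Phi(t)=\int_{-\infty}^t(1-\Psi(|u|))\,du,\qquad\beta(t)=\int_0^tu\,(1-\Psi(|u|))\,du.
$$

We use the following properties.

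- $\chi=1$ for $t\le h$, and $\chi=0$ for $t\ge2h$.
- $\varphi=0$ for $t\le3h$, and $\varphi'=3/c_0$ for $t\ge4h$.
- $\Phi$ is bounded and nonnegative, $0\le\Phi'\le1$, and $\Phi'=1$ on $[-1,1]$.
- $\beta$ and its derivatives are bounded, $\beta''\le1$, and $\beta(t)=t^2/2$ near zero.

For $y\in\mathbb R^{3m}$, put $\tau=\xi m^{-3/2}$ and

$$
E(y)=m^2\sum_i(y_{i+1}-y_i)^2,\qquad W(y)=m^2\tau^2\sum_i\beta\Big(\frac{y_{i+1}-y_i}\tau\Big).
$$

Let $B$ be the symmetric matrix with $\|y\|_B^2=\|y\|^2+E(y)$. Let $a$ and $b$ be the normalized indicator vectors of the first $m$ and the last $m$ coordinates. For blocks $z_1,\dots,z_T\in\mathbb R^{3m}$, write $r_j=\langle a,z_j\rangle$, $t_j=\langle b,z_j\rangle$ and $t_0=2$. The hard function is

$$
F(z)=\sum_{j=1}^T\Big[\tfrac12\|z_j\|_B^2-\chi(t_j)W(z_j)-\alpha\Psi(t_{j-1})\Phi(r_j)-\varphi(t_j)\Big].
$$

**Step 1: all nonconvexity comes from $\varphi$.** We have

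$$
|W|=O(\xi^2),\qquad|\langle\nabla W,v\rangle|=O(\xi)\sqrt{E(v)},\qquad\langle v,\nabla^2Wv\rangle\le E(v).
$$

Along a unit vector $v$, the second derivative of $\frac12E-\chi(\langle b,\cdot\rangle)W$ is therefore at least

$$
(1-\chi)E(v)-O(\xi)|\chi'|\sqrt{E(v)}-O(\xi^2)|\chi''|\ge-O(\xi^2/h^2).
$$

The last step uses $(\chi')^2\le2\|\chi''\|_\infty(1-\chi)$, which follows from Taylor's theorem and $1-\chi\ge0$. The coupling terms act on mutually orthogonal subspaces, so their total Hessian is $O(\alpha)$. Hence $F+\sum_j\varphi(t_j)$ is $\frac12$-strongly convex.

Direct differentiation gives $\|\nabla^2F\|=O(m^2)$ and $\|\nabla^3F\|=O(m^2/\tau)=O(m^{7/2})$. So the convex drift is $O(m^{7/2})$. With $W$ deleted, the third derivative is $O(1)$. Finally, $F(0)\le0$ and each summand is at least $\frac12t_j^2-O(1+|t_j|)$. Thus $F(0)-\inf F=O(T)$.

**Step 2: the concave drift is $O(1)$.** By Step 1, $\nabla^2F\succeq-O(1)I$. This settles the lower inequality in (1) for $\|z-z'\|\ge h/2$.

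Let $\|z-z'\|<h/2$. Cut the sequence of blocks after every $j$ with $t_j(z)\le1/2$. Both Hessians are block diagonal with respect to the resulting runs, so each run can be checked separately. Every block of a run except the last has $t_j>4h$ at both points.

- If the last block has $t_j(z)\ge5h/2$, all terms $\chi W$ of the run vanish near both points. The two Hessians of the run then differ by $O(\|z-z'\|)$.
- Otherwise the last block has $t_j(z')<3h$. Then $\varphi''$ vanishes on the whole run at $z'$. By Step 1, the run's Hessian at $z'$ is positive definite.

In both cases, $\nabla^2F(z')\succeq-(\nabla^2F(z))_--O(\|z-z'\|)I$ on the run.

**Step 3: $\|\nabla F(z)\|\ge h$ whenever $t_T<2$.** We first bound $B^{-1}$. The matrix $B$ has nonpositive off-diagonal entries and row sums $1$. So $y=B^{-1}e_k$ is nonnegative with sum $1$. For $i<k$, adding the first $i$ equations gives $m^2(y_{i+1}-y_i)=y_1+\dots+y_i$. Hence $y_i\le y_{i+1}\le(1+3/m)y_i$, and symmetrically to the right of $k$. Every entry is thus at least $e^{-9}y_k\ge c_0/m$. It follows that

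$$
\langle b,B^{-1}a\rangle\ge c_0,\qquad\langle b,B^{-1}b\rangle\ge c_0.
$$

Let $j$ be the first index with $t_j<2$, so that $\Psi(t_{j-1})=1$. Put $g=\nabla_{z_j}F(z)$.

Suppose that $t_j\le3h$. Then $g=\nabla G(z_j)$, where

$$
G=G_0-\chi(\langle b,\cdot\rangle)W,\qquad G_0=\tfrac12\|\cdot\|_B^2-\alpha\Phi(\langle a,\cdot\rangle).
$$

Both functions are $\frac12$-strongly convex. The minimizer of $G_0$ is $y^0=\alpha B^{-1}a$, and $\langle b,y^0\rangle\ge8h$. Hence

$$
\|g\|^2\ge G(z_j)-G(y^0)\ge\tfrac14(5h)^2-O(\xi^2)\ge h^2.
$$

Suppose instead that $3h<t_j<2$ and $\|g\|<h$. Then $g=Bz_j-\alpha\Phi'(r_j)a-\pi b$ for some $\pi\ge\varphi'(t_j)\ge0$. Therefore

$$
t_j\ge c_0\big(\alpha\Phi'(r_j)+\pi\big)-h.
$$

If $t_j\ge4h$, this gives $t_j\ge3-h$, a contradiction. If $t_j<4h$, it gives $\pi\le\alpha$, so $|r_j|\le2\alpha+h\le1$. Then $\Phi'(r_j)=1$ and $t_j\ge7h$, again a contradiction.

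This step is equally valid with $W$ deleted.

**Step 4: each query reveals one layer.** Divide each block into $m+2$ layers: its first $m$ coordinates, then each of its $m$ middle coordinates, then its last $m$ coordinates. Number all layers consecutively, and put $\tilde F=F-\frac12\|\cdot\|^2$.

Let $z$ vanish on the layers $k,k+1,\dots$. Then $t_j=0$ for the block containing layer $k$ and for all later blocks. For these blocks, $\chi(t_j)=1$ and $\Psi(t_j)=\varphi(t_j)=0$ near $z$. On every link whose two endpoints vanish at $z$, the terms of $E/2$ and $W$ cancel identically near $z$. So near $z$, the function $\tilde F$ depends only on layers $1,\dots,k$. With $W$ deleted, $\nabla\tilde F(z)$ is still supported on those layers.

In sufficiently large dimension, take

$$
f(x)=\tfrac12\|x\|^2+\tilde F(V^\top x),
$$

where $V$ has orthonormal columns. This is the direct sum of $F$ and a quadratic, so the bounds of Steps 1–3 carry over.

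At query $k$, choose the columns of layer $k$ orthogonal to all earlier columns and to the first $k$ queries. The answer to that query depends only on the columns chosen so far. Hence the first $(m+2)T$ queries all have $t_T=0$, and gradient norm at least $h$. This holds for queries of every order when $W$ is present, and for first-order queries when it is deleted.

**Step 5: scaling.** Let $C$ dominate the constants in Steps 1 and 2. Replace $f$ by $\sigma\rho^2f(\cdot/\rho)$, where $\sigma\rho=2\epsilon/h$ and $\sigma/\rho=L/C$. The new function has:

- Hessian norm at most $C\sigma m^2$, where $\sigma=\Theta(\sqrt{L\epsilon})$;
- concave drift at most $L$ and convex drift at most $Lm^{7/2}$;
- initial gap at most $CT\sigma\rho^2$.

Its gradient at the first $(m+2)T$ queries has norm at least $2\epsilon$. Take

$$
T=\Big\lfloor\frac\Delta{C\sigma\rho^2}\Big\rfloor=\Theta(N),\qquad m=\Big\lfloor\min\Big\{\sqrt{\frac\ell{C\sigma}},\ \Big(\frac{L^+}L\Big)^{2/7}\Big\}\Big\rfloor\ge1.
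$$

This proves the lower bound on $\mathsf Q_2$. With $W$ deleted, both drifts are at most $L$, so we may take $m=\Theta(\sqrt\kappa)$. That recovers the bound $\mathsf Q_1=\Omega(N\sqrt\kappa)$ of Zhou (2026). □

## B LIMITATIONS AND FUTURE WORK

The results concern exact oracles and known parameters. The logarithmic factors and constants are not optimized, and the stated parameter values are not meant as practical settings.

The second-order lower bound is proved for deterministic algorithms only. The first-order characterization also holds for randomized algorithms, by Remark 1 and the lower bound of Zhang et al. (2026).

Finally, Assumption 2 restricts the rotation of eigenspaces as well as the motion of eigenvalues. Eigenvalue measurements alone therefore do not certify it. Measuring $L^+$ and $L^-$ in the sense of (1) on trained networks is a natural next step.
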